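# DERIVATIVE-FREE MINIMIZATION OF SMOOTH CONVEX FUNCTIONALS OVER PROBABILITY SPACES: WHEN THE WHOLE PROBLEM COSTS ABOUT AS MUCH AS ONE FRANK-WOLFE STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many exact evaluations are needed to minimize a convex, $L$-smooth functional over probability measures to accuracy $\varepsilon$. Suppose a known $n$-term linear expansion approximates every influence function uniformly to within $\varepsilon/13$, and a known $N$-point set carries an $\varepsilon/13$-optimal measure. We give a randomized Frank-Wolfe method that uses $n+\sqrt{nL/\varepsilon}$ evaluations, up to powers of $\log(2nNL/\varepsilon)$. When $n\ge L/\varepsilon$, this is essentially the cost of reading the coefficients of one influence function. Combined with cutting planes and lower bounds, the method shows that the worst-case complexity is $\min\{n^2,\,n+\sqrt{nL/\varepsilon}\}$ up to such logarithms. On $[0,1]^d$ we obtain, again up to logarithms, the sharp rate $\varepsilon^{-d/s}$ for influence functions of Hölder order $s\le d$. We also obtain the sharp rate $\varepsilon^{-2/(2c-1)}$ for coefficient decay $j^{-c}$, $1<c\le 3/2$, in Fourier-type bases. Both rates are already necessary for linear objectives.

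## 1 INTRODUCTION

Let $\mathscr P(\mathscr X)$ be the set of probability measures on a compact set $\mathscr X\subset\mathbb R^d$, and consider

$$
\min.\quad J(\mu)\qquad \text{s.t.}\quad \mu\in\mathscr P(\mathscr X),\tag{P}
$$

where $J$ is convex and smooth, with infimum $J^*$. An algorithm may evaluate $J$ exactly at any probability measure and has no other access to it. For a class of objectives, let $Q(\varepsilon)$ be the smallest fixed number of evaluations with which a randomized algorithm can return, for each $J$ in the class and with probability at least $2/3$, a measure satisfying $J(\mu)-J^*\le\varepsilon$. Computation between evaluations is not counted.

Yu et al. (2025) proposed a derivative-free fully-corrective Frank-Wolfe method for (P). Each iteration estimates the influence function by a truncated expansion, adds an atom, and re-optimizes the weights. They prove that the influence function at the selected atoms tends to zero, and they point out that this is weaker than stationarity. They ask for stronger guarantees and for the implications of their conditions on the estimator's parameters. Behind these questions is a more basic one: how much must be learned about influence functions in order to solve (P)?

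If an influence function takes $n$ numbers to describe, the natural answer is $n$ evaluations per iteration. This gives $nL/\varepsilon$ in total for Frank-Wolfe, and about $n\sqrt{L/\varepsilon}$ for an accelerated method. We show that much less is needed. Under assumptions A.1–A.3 of Section 1.2 (convexity and smoothness, an adequate $N$-point grid, and an adequate $n$-term expansion),

$$
Q(\varepsilon)=\tilde O\Big(\min\big\{n^2,\ n+\sqrt{nL/\varepsilon}\big\}\Big),
$$

where the tilde hides powers of $\log(2nNL/\varepsilon)$. Apart from these logarithms, the bound cannot be improved in general (Theorem 3).

The main contribution is the upper bound $n+\sqrt{nL/\varepsilon}$. It counts every evaluation, including those in line searches, and it holds with $n$ replaced by an effective dimension (Theorem 2). In the regime $n\lesssim L/\varepsilon$, the matching lower bound is transferred from Dorn et al. (2026).

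### 1.1 Illustrative Examples

In all three examples $J$ is convex and $L$-smooth.

**Example 1 (Finite Support)** If $\mathscr X$ has $n$ points, (P) is minimization over the simplex with smoothness measured in $\ell_1$. When $n\ge L/\varepsilon$, our method solves it with $\tilde O(n)$ evaluations, about the cost of one finite-difference gradient.

**Example 2 (Hölder Influence Functions)** Let $\mathscr X=[0,1]^d$, and let all influence functions lie in a fixed ball of the Hölder space of order $s>0$. For $s\le d$ we prove $Q(\varepsilon)=\tilde\Theta(\varepsilon^{-d/s})$. This covers Lipschitz influence functions in every dimension. They arise when $J(\mu)=F(\int k\,d\mu)$, with $k$ a Lipschitz map into a Hilbert space and $F$ convex with Lipschitz gradient, as in moment matching.

**Example 3 (Coefficient Decay)** Let $(u_j)$ be an orthonormal basis of $L_2([0,1]^d)$ with $u_1\equiv1$, $\sup_j\|u_j\|_\infty<\infty$, and Lipschitz constants at most polynomial in $j$. The Fourier basis qualifies. Suppose every influence function equals $\sum_ja_ju_j$ with $|a_j|\le C_1j^{-c}$ and $c>1$. This is the decay condition of Yu et al. (2025). Their error bound calls for order $\varepsilon^{-2-2/(c-1)}$ evaluations to estimate one influence function to accuracy $\varepsilon$. For $c\le3/2$ we prove that the entire problem has $Q(\varepsilon)=\tilde\Theta(\varepsilon^{-2/(2c-1)})$. At $c=3/2$, the two quantities are $\varepsilon^{-6}$ and $\varepsilon^{-1}$.

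### 1.2 Preliminaries

We write $\langle f,\mu\rangle=\int f\,d\mu$ and $f^\pm=\max\{\pm f,0\}$, and $|\cdot|$ is the Euclidean norm.

**Definition 1 (Influence Function, Smoothness)** The influence function of $J$ at $\mu$ is
$$h_\mu(x)=\lim_{t\downarrow0}t^{-1}\{J(\mu+t(\delta_x-\mu))-J(\mu)\}.$$
We assume that the von Mises derivative exists, so the derivative in the direction $\nu-\mu$ is $\langle h_\mu,\nu\rangle$, and $\langle h_\mu,\mu\rangle=0$. As in Yu et al. (2024), $J$ is *$L$-smooth* if $\|h_\mu-h_\nu\|_\infty\le L\|\mu-\nu\|$, where $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

Since $h_{\delta_x}(x)=0$, smoothness gives $|h_\mu|\le L$. Along $\mu_t=\mu+t(\nu-\mu)$, the right derivative of $J$ is $\langle h_{\mu_t},\nu-\mu\rangle$. Integrating it shows that a convex $L$-smooth $J$ satisfies

$$
0\le J(\mu+t(\nu-\mu))-J(\mu)-t\langle h_\mu,\nu\rangle\le Lt^2,\qquad 0\le t\le1.\tag{1}
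$$

In particular, $J(\mu)-J^*\le L$ for every $\mu$.

A finite signed measure $\lambda$ is a linear combination of two probability measures. By (1), three evaluations of $J$ therefore give $\langle h_\mu,\lambda\rangle$ to any prescribed accuracy. We call this a *measurement*.

Fix $0<\varepsilon\le L$ and put $\varepsilon_0=\varepsilon/13$. The constants, grid and expansion in the following assumptions are known to the algorithm.

**A.1** $J$ is convex and $L$-smooth.

**A.2** There is an $N$-point set $\Xi\subseteq\mathscr X$ with $J_\Xi:=\min_{\mathscr P(\Xi)}J\le J^*+\varepsilon_0$.

**A.3** There are finite signed measures $\lambda_1,\dots,\lambda_n$ on $\mathscr X$ and vectors $\varphi_x\in\mathbb R^n$ such that $\theta_\mu:=(\langle h_\mu,\lambda_j\rangle)_{j\le n}$ satisfies
$$|h_\mu(x)-\varphi_x\cdot\theta_\mu|\le\varepsilon_0\qquad\text{for all }x\in\Xi,\ \mu\in\mathscr P(\Xi).$$

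The next assumption replaces $n$ by an effective dimension $m$, a form of the maximal information gain of Srinivas et al. (2010).

**A.4** We have $|\theta_\mu|\le1$ on $\mathscr P(\Xi)$, and $m\ge1$ satisfies
$$\log\det\Big(I+\varepsilon_0^{-2}\sum_x\pi_x\varphi_x\varphi_x^\top\Big)\le m\qquad\text{for all }\pi\in\mathscr P(\Xi).$$

**Lemma 1** Under A.1 and A.3, the expansion can be rewritten so that A.4 holds with $m=n\log(1+4nL^2/\varepsilon_0^2)$.

*Proof.* The functions $x\mapsto\varphi_x\cdot\theta$ on $\Xi$ form a space of dimension $n'\le n$. Choose $x_1,\dots,x_{n'}$ to maximize the absolute determinant of a basis evaluated at these points. By Cramer's rule, every member of the space satisfies $f(x)=\sum_jl_j(x)f(x_j)$ with $|l_j|\le1$. For $f(x)=\varphi_x\cdot\theta_\mu$ we have $|f|\le2L$. Take $f(x_j)/(2L\sqrt n)$ as coefficients and $2L\sqrt n\,l_j(x)$ as features, and apply Hadamard's inequality. □

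## 2 EARLIER METHODS AND THE APPROACH

The Frank-Wolfe recursion on $\mathscr P(\mathscr X)$ moves toward a point mass at a minimizer of $h_\mu$ and needs $O(L/\varepsilon)$ iterations (Yu et al. 2024). Entropic acceleration needs $\tilde O(\sqrt{L/\varepsilon})$ gradients on a simplex (Nesterov 2005), and Chizat (2022) analyzes such methods over measures. Zeroth-order Frank-Wolfe methods in finite dimensions carry a multiplicative dimension factor; see, for example, Veprikov et al. (2024).

Even in Example 1, the best earlier bounds we know under A.1 are $\tilde O(n\sqrt{L/\varepsilon})$, from acceleration with finite differences, and $\tilde O(n^2)$ (Protasov 1996). Two other lines of work use the Euclidean smoothness constant $L_2$, which can be of order $nL$.

- Gorbunov et al. (2022) obtain $\tilde O(\sqrt{nL_2/\varepsilon})$ evaluations for unconstrained problems with a minimizer in the unit $\ell_1$ ball.
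- Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtain $\tilde O((L_2/\varepsilon)^{1/3})$ full gradients on that ball.

When $L/\varepsilon=n$ and $L_2\asymp nL$, each of these bounds amounts to at least order $n^{3/2}$ evaluations. Ours is $\tilde O(n)$. In a different cost model, Paing and Jacot (2026) also find that convex optimization can be about as cheap as one accurate gradient, when the cost of a gradient grows faster than the inverse square of its error.

Our method does not minimize an estimated influence function. It samples each atom from a distribution $z$ that is learned by multiplicative weights. If $h_\mu$ is substantially negative under $z$, the sampled step decreases $J$. Otherwise the total weight grows slowly, which limits how long any fixed measure can remain a descent direction. Related arguments appear in iterative reweighting (Clarkson 1995) and linear coupling (Allen-Zhu and Orecchia 2017).

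The difficulty is that $h_\mu$ can be large and positive on most of $\Xi$. Such values offer no descent, but they contaminate random measurements. We therefore give each point a scale $r_x$, increase it when $|h_\mu(x)|$ is found to be large, and estimate only $h_\mu(x)/r_x$. A design potential with range $O(m)$ pays for all iterations in which the rescaled function is still large. The scales act as individual learning rates, as in Gaillard et al. (2014).

## 3 ESTIMATING THE RESCALED INFLUENCE FUNCTION

Assume A.1–A.4. We first normalize the expansion. Append the constant feature $2\varepsilon_0$, with coefficient $1$. By Fischer's determinant inequality, this increases the log determinant in A.4 by at most $\log5$. From now on we write $m$ for $m+2$, which changes only constants in the final bounds.

Next, divide the features by $\varepsilon_0\sqrt{8m}$ and multiply the coefficients by the same number. Call the results $\psi_x$ and $\tilde\theta_\mu$, and set $g_\mu(x)=\psi_x\cdot\tilde\theta_\mu$. Every linear functional of $\tilde\theta_\mu$ can be measured, and on $\Xi$

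$$
h_\mu+\varepsilon_0\le g_\mu\le h_\mu+3\varepsilon_0,\qquad|\tilde\theta_\mu|\le4\varepsilon_0\sqrt m.\tag{2}
$$

Since $\log(1+ab)\le a\log(1+b)$ for $a\ge1$ and $b\ge0$, all nonnegative weights $\omega$ satisfy

$$
\log\det\Big(I+\sum_x\omega_x\psi_x\psi_x^\top\Big)\le\max\Big\{m,\ \frac18\sum_x\omega_x\Big\}.\tag{3}
$$

Put $\ell=\log(2mNL/\varepsilon)$ and $\Lambda=K\ell$. Here $K$ is a large absolute constant, fixed in Lemma 4. In particular, we may assume
$$\Lambda\ge\max\{2,\log2N\},\qquad N4^{1-\Lambda}\le1/4,\qquad m^{1/(2\Lambda)}\le2.$$

### 3.1 A Design Potential

For scales $r\in[1,\infty)^\Xi$, define

$$
\Psi(r)=\min_{M\succ0}\Big\{\operatorname{tr}(M-I)-\log\det M+\frac1\Lambda\sum_x\Big(\frac{\psi_x^\top M\psi_x}{r_x^2}\Big)^{\Lambda}\Big\}.\tag{4}
$$

The objective is strictly convex and has compact sublevel sets. Let $M$ be its minimizer, and put
$$b_x=M^{1/2}\psi_x/r_x,\qquad\tau_x=|b_x|^{2\Lambda}.$$
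The $\tau_x$ are a regularized version of the weights of Lewis (1978). Computing them requires no evaluation of $J$.

**Lemma 2 (Design)**

(a) We have $0\le\Psi(r)\le m$, $\sum_x\tau_x\le m$ and $|b_x|\le2$.

(b) If $r'_x=r_x(1+y_x)$ with $0\le y_x\le1/(2\Lambda)$, then $\Psi(r')\le\Psi(r)-\sum_x\tau_xy_x$.

(c) Let $v_x=\psi_x\cdot\theta/r_x$, where $|\theta|\le\rho\le1/8$ and $\sum_x\tau_x|v_x|\le1/32$. Put $\vartheta=M^{-1/2}\theta$, so that $v_x=b_x\cdot\vartheta$. Then $|v_x|\le1$ for all $x$, and $\vartheta$ is within distance $\rho$ of $\operatorname{conv}\{\pm b_x\}$.

*Proof.* Put $\omega_x=|b_x|^{2\Lambda-2}$. Stationarity in (4) gives

$$
M^{-1}=I+\sum_x\frac{\omega_x}{r_x^2}\psi_x\psi_x^\top,\qquad\text{equivalently}\qquad I=M+\sum_x\omega_xb_xb_x^\top.\tag{5}
$$

In particular $M\preceq I$. If $|b_x|\ge1/2$, then $\omega_x\le4\tau_x$. The remaining $\omega_x$ sum to at most $N4^{1-\Lambda}\le1/4$.

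(a) Let $H=\log\det M^{-1}$. Taking traces in (5) gives $\sum_x\tau_x=\operatorname{tr}(I-M)\le H$. Hence $\sum_x\omega_x\le4H+1$, and (3) gives $H\le\max\{m,H/2+1/8\}$. It follows that $H\le m$. This bounds $\sum_x\tau_x$ and gives $|b_x|\le m^{1/(2\Lambda)}\le2$. Moreover,
$$\Psi(r)=H-(1-1/\Lambda)\sum_x\tau_x\le m.$$
Nonnegativity follows from $\operatorname{tr}(M-I)\ge\log\det M$.

(b) Use the old minimizer $M$ in the definition of $\Psi(r')$, together with
$$(1+y)^{-2\Lambda}\le(1+2\Lambda y)^{-1}\le1-\Lambda y\qquad\text{for }0\le2\Lambda y\le1.$$

(c) By (5), $\vartheta=M\vartheta+\sum_x\omega_xv_xb_x$, and $|M\vartheta|=|M^{1/2}\theta|\le\rho$. Splitting the points at $|b_x|=1/2$ gives
$$\sum_x\omega_x|v_x|\le\tfrac18+\tfrac18|\vartheta|.$$
Thus $|\vartheta|\le\frac18+\frac14+\frac14|\vartheta|$, so $|\vartheta|\le1/2$. Consequently $|v_x|\le1$ and $\sum_x\omega_x|v_x|\le1$. □

### 3.2 Estimation with Few Measurements

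The next lemma combines Maurey's approximation (Pisier 1981) with the Gaussian method of Mathé (1991). Two-stage schemes of this kind go back to Heinrich (1992).

**Lemma 3 (Sketch)** Suppose $\vartheta$ is within distance $\rho$ of $\operatorname{conv}\{\pm b_x\}$, and let $0<\zeta\le1$. With $O(\Lambda(\zeta^{-1}+\rho^2\zeta^{-2}))$ measurements of $\vartheta$, one can estimate all the numbers $b_x\cdot\vartheta$ to within $\zeta$, with probability at least $1-e^{-\Lambda}$.

*Proof.* Let $\Gamma$ have $R$ rows and independent $N(0,1/R)$ entries. The standard chi-square bound says that, for fixed $u$ and $0<t<1$,

$$
\mathbb P\big(\big||\Gamma u|^2-|u|^2\big|>t|u|^2\big)\le2e^{-Rt^2/8}.\tag{6}
$$

Let $q=\lceil1/\zeta\rceil$, and let $\mathcal N$ be the set of averages of $q$ vectors from $\{\pm b_x\}$. It has at most $(2N)^q$ elements. Averaging $q$ independent draws from a convex combination has mean square error at most $4/q$. So $\mathcal N$ contains a point within $2\sqrt\zeta+\rho$ of $\vartheta$.

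Take $R=O(q\Lambda)$. Except with probability $e^{-\Lambda}/2$, the matrix $\Gamma$ preserves all squared distances from $\vartheta$ to $\mathcal N$ to relative error $1/2$. Measure $\Gamma\vartheta$ with error at most $\sqrt\zeta/10$, and choose $\vartheta'\in\mathcal N$ whose image is closest to the result. Then
$$|\vartheta-\vartheta'|\le\sqrt3(2\sqrt\zeta+\rho)+\tfrac{2\sqrt2}{10}\sqrt\zeta\le\rho_1:=2(2\sqrt\zeta+\rho).$$

Now draw a fresh $\Gamma$ with $R=O(\Lambda\rho_1^2/\zeta^2)$ rows, and return
$$b_x\cdot\vartheta'+(\Gamma b_x)\cdot(\Gamma\vartheta-\Gamma\vartheta').$$
Apply (6) with $t=\zeta/(4\rho_1)$ to the sums and differences of the unit vectors along $b_x$ and $\vartheta-\vartheta'$. By polarization, all errors are at most $t|b_x|\rho_1\le\zeta/2$, except with probability $e^{-\Lambda}/2$. Measure $\Gamma\vartheta$ accurately enough to add at most $\zeta/2$ more. □

We randomize the accuracy in Lemma 3, following the debiasing idea of Rhee and Glynn (2015). The construction also preserves the sign of every coordinate, which Section 4 relies on.

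**Theorem 1 (Estimator Quality)** Assume A.1–A.4. Let $\mu\in\mathscr P(\Xi)$, scales $r$, an integer $T\ge2$ and a step cap $\alpha>0$ be given, with $\rho:=4\alpha\varepsilon_0\sqrt m\le1/8$. There is a procedure that returns a step $\gamma\in(0,\alpha]$ and a vector $\hat v\in\mathbb R^\Xi$, using $O(\Lambda\log T+\Lambda\rho^2T)$ evaluations in expectation.

Its randomness consists of *sketches*, which determine $\gamma$, and an independent *level*. Put $v_x=\gamma g_\mu(x)/r_x$. With probability at least $1-(3+\log_2T)e^{-\Lambda}$ the sketches are *accurate*, and then:

(i) either $\gamma=\alpha$ or $\sum_x\tau_x|v_x|\ge1/256$;

(ii) with expectations taken over the level and $\bar v=\mathbb E\hat v$, every $x\in\Xi$ satisfies
$$|\hat v_x|\le4,\qquad\mathbb E|\hat v_x|=|\bar v_x|\le|v_x|,\qquad|\bar v_x-v_x|\le1/T.$$

*Proof.* Let $A=\sum_x\tau_x|g_\mu(x)|/r_x$. We estimate $A$ by the method of Indyk (2006). For independent standard Cauchy variables $C_x$, the linear functional $\sum_xC_x\tau_xg_\mu(x)/r_x$ is distributed as $A$ times a standard Cauchy variable. The median absolute value of $O(\Lambda)$ independent copies lies in $[A/2,2A]$, except with probability $e^{-\Lambda}$.

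Measure each copy to within $1/(256\alpha)$, add $1/(256\alpha)$ to the measured median, and double the result. This gives a number $\bar A$ with
$$A\le\bar A\le4A+1/(64\alpha).$$
Set $\gamma=\min\{\alpha,1/(32\bar A)\}$, so that $\gamma A\le1/32$. If $\gamma<\alpha$, then $1/(64\alpha)\le\bar A/2$, so $\bar A\le8A$ and $\gamma A\ge1/256$. This proves (i).

By (2), Lemma 2(c) applies to $\theta=\gamma\tilde\theta_\mu$. Let $k_*=\lceil\log_2T\rceil+1$. For $1\le k\le k_*$, let $v^{(k)}$ be the output of Lemma 3 with $\zeta=2^{-k}$. We regard the random matrices for all $k$ as drawn, whether or not they are used. The sketches are called accurate if the Cauchy estimate and all these outputs meet their guarantees. A union bound gives the stated probability.

Set $p^{(0)}=q^{(0)}=0$ and, coordinatewise,
$$p^{(k)}=\max_{j\le k}\,(v^{(j)}-2^{-j})^+,\qquad q^{(k)}=\max_{j\le k}\,(-v^{(j)}-2^{-j})^+.$$
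Both sequences are nondecreasing. For accurate sketches and $0\le k\le k_*$,

$$
0\le v^+-p^{(k)}\le2^{1-k},\qquad0\le v^--q^{(k)}\le2^{1-k}.\tag{7}
$$

Choose level $k\in\{1,\dots,k_*\}$ with probability $2^{-k}$, and return
$$\hat v=2^k\big[(p^{(k)}-p^{(k-1)})-(q^{(k)}-q^{(k-1)})\big].$$
With the remaining probability, return $0$.

At each coordinate, (7) forces one of the two sequences to vanish. So $\hat v_x$ never has the sign opposite to $v_x$, and $|\hat v_x|\le4$. Its mean is $p_x^{(k_*)}-q_x^{(k_*)}$, which proves (ii).

Level $k$ requires only $v^{(1)},\dots,v^{(k)}$, at a cost of $O(\Lambda(2^k+\rho^24^k))$. Averaging over the level gives the cost bound. □

## 4 THE RESCALED FRANK-WOLFE ALGORITHM

One run of the algorithm aims to halve an upper bound $\Delta$ on the optimality gap. For $12\varepsilon_0\le\Delta\le L$, set

$$
T=\Big\lceil K^2\Lambda^{3/2}\big(m+\sqrt{mL/\Delta}\big)\Big\rceil,\quad
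\eta=\sqrt{\frac{Km\Lambda}{T}},\quad
\beta=\frac{\eta^2}{2\Lambda},\quad
\alpha=\frac{K\Lambda}{\eta\Delta T}.\tag{8}
$$

Then $\eta^2\le1/K$, and
$$\rho^2T=16K\Lambda\varepsilon_0^2/\Delta^2\le K\Lambda.$$
In particular $\rho^2\le1/K$. For large $K$, Theorem 1 therefore applies, at an expected cost of $O(\Lambda^2)$ evaluations.

A *line search* from $\mu$ toward $\nu$ returns a point of the segment that is no worse than $\mu$ and is within $\varepsilon_0^2/(4LT)$ of the minimum value on the segment. The objective is convex and $2L$-Lipschitz in the step size, so ternary search does this with $O(\Lambda)$ evaluations.

**Algorithm 1** Rescaled derivative-free Frank-Wolfe (one run)

**Input:** $\mu_1\in\mathscr P(\Xi)$ and $\Delta$. Set $G_x=0$ and $r_x=1$ for all $x\in\Xi$.

For $t=1,\dots,T$:

1. Set $w_x=\exp\{-(\Lambda+\eta G_x)/r_x\}$, and define $z_t\in\mathscr P(\Xi)$ by $z_t(x)\propto w_x/r_x$.
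2. Obtain $\nu_t$ by a line search from $\mu_t$ toward $z_t$.
3. Obtain $(\gamma_t,\hat v_t)$ from Theorem 1 at $\nu_t$, with scales $r$.
4. Set $G_x\leftarrow G_x+r_x\hat v_{t,x}$, and then $r_x\leftarrow r_x(1+\beta|\hat v_{t,x}|)$.
5. Draw $X_t\sim z_t$, and obtain $\mu_{t+1}$ by a line search from $\nu_t$ toward $\delta_{X_t}$.

**Output:** $\mu_{T+1}$.

The objective never increases, even when the sketches are inaccurate.

**Lemma 4 (Halving the Gap)** Assume A.1–A.4. If $K$ is a sufficiently large absolute constant and $J(\mu_1)-J_\Xi\le\Delta$, then $J(\mu_{T+1})-J_\Xi\le\Delta/2$ with probability at least $1/2$.

*Proof.* Write $h_t=h_{\nu_t}$ and $g_t=g_{\nu_t}$. Let $G_t,r_t,w_t$ be the values at the start of iteration $t$, and put $W_t=\sum_xw_{t,x}$. We may assume $\eta\le1/10$.

Call iteration $t$ *active* if, for every $t'\le t$, its sketches are accurate, $W_{t'}\le e^{-1}$, and $J(\nu_{t'})-J_\Xi>\Delta/2$. The active iterations form an initial segment $1,\dots,\sigma$, with $0\le\sigma\le T$.

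Let $\mathbb E_t$ denote expectation given the past and the sketches of iteration $t$. This information determines whether $t$ is active, and leaves the level and $X_t$ random. If the run fails, then some sketches are inaccurate, or $W_{\sigma+1}>e^{-1}$, or $\sigma=T$. We bound the probabilities of these three events.

*Step 1: the line searches.* If $\langle h_\mu,\nu\rangle=-a<0$, then by (1) the step $a/(2L)\le1/2$ toward $\nu$ decreases $J$ by at least $a^2/(4L)$. The accuracy of line 2 therefore forces $\langle h_t,z_t\rangle\ge-\varepsilon_0$. By (2),

$$
\langle g_t,z_t\rangle\ge0,\qquad g_t^-\le h_t^-.\tag{9}
$$

Similarly, line 5 decreases $J$ by at least $(h_t^-(X_t)^2-\varepsilon_0^2/T)/(4L)$. The total decrease is at most $\Delta$, so
$$\sum_{t\le T}h_t^-(X_t)^2\le4L\Delta+\varepsilon_0^2\le5L\Delta.$$
Applying Cauchy–Schwarz and taking expectations gives

$$
\mathbb E\sum_{t\le T}\langle h_t^-,z_t\rangle\le\sqrt{5L\Delta T}.\tag{10}
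$$

*Step 2: the total weight stays small.* Fix an active iteration and a point $x$, and omit both indices. With $y=\log w\le-1$, the update is
$$\log w'=\frac{y-\eta\hat v}{1+\beta|\hat v|}.$$
The numerator is negative and the denominator is at most $2$. If the numerator is below $-2\Lambda$, then $w'\le e^{-\Lambda}$. Otherwise,
$$\log w'\le y-\eta\hat v+2\Lambda\beta|\hat v|=y-\eta\hat v+\eta^2|\hat v|.$$
Now use $|\hat v|\le4$, $\eta\le1/10$, and $e^a\le1+a+a^2$ for $|a|\le1$. In both cases,
$$w'\le w\,(1-\eta\hat v+6\eta^2|\hat v|)+e^{-\Lambda}.$$

Sum over $x$, apply Theorem 1(ii), and substitute $|v|=v+2v^-$. This gives
$$
\mathbb E_tW_{t+1}\le W_t-\eta(1-6\eta)\sum_xw_{t,x}v_{t,x}+12\eta^2\sum_xw_{t,x}v_{t,x}^-+\frac\eta T+Ne^{-\Lambda}.
$$
Let $Z=\sum_xw_{t,x}/r_{t,x}\le1$. The two sums equal $\gamma_tZ\langle g_t,z_t\rangle$ and $\gamma_tZ\langle g_t^-,z_t\rangle$. By (9), the first is nonnegative and the second is at most $\alpha\langle h_t^-,z_t\rangle$. Summing over active iterations and using $W_1=Ne^{-\Lambda}$, (10) and (8), we obtain

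$$
\begin{aligned}
\mathbb EW_{\sigma+1}&\le12\eta^2\alpha\sqrt{5L\Delta T}+\eta+N(T+1)e^{-\Lambda}\\
&\le\frac{28}{\sqrt K}+N(T+1)e^{-\Lambda}.
\end{aligned}\tag{11}
$$

*Step 3: few active steps are short.* In an active iteration, $\beta|\hat v_{t,x}|\le1/(2\Lambda)$. By Lemma 2(b), $\Psi$ decreases by at least $\beta\sum_x\tau_x|\hat v_{t,x}|$. If $\gamma_t<\alpha$, then Theorem 1 and Lemma 2(a) show that the conditional mean of this decrease is at least
$$\beta\Big(\frac1{256}-\frac mT\Big)\ge\frac\beta{512}.$$
Since $0\le\Psi\le m$,

$$
\mathbb E\,\#\{t\le\sigma:\gamma_t<\alpha\}\le\frac{512m}\beta=\frac{1024T}K.\tag{12}
$$

*Step 4: few active steps are full.* Let $\mu^*$ minimize $J$ on $\mathscr P(\Xi)$, and put $S=\sum_{t\le\sigma}\langle r_t,\mu^*\rangle$. This variable is bounded, because $r_{t,x}\le(1+4\beta)^T$ for $t\le\sigma$.

In an active iteration, convexity and (2) give
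$$\langle g_t,\mu^*\rangle\le-\Delta/2+3\varepsilon_0\le-\Delta/4.$$
Also, $r_{t,x}\bar v_{t,x}\le\gamma_tg_t(x)+r_{t,x}/T$ by Theorem 1(ii). Hence

$$
\mathbb E\langle G_{\sigma+1},\mu^*\rangle\le-\frac\Delta4\,\mathbb E\sum_{t\le\sigma}\gamma_t+\frac{\mathbb ES}T.\tag{13}
$$

For a bound in the other direction, suppose $\sigma\ge1$. The inequality $w_{\sigma,x}\le e^{-1}$ says that $\Lambda+\eta G_{\sigma,x}\ge r_{\sigma,x}$. After the update,
$$\Lambda+\eta G_{\sigma+1,x}\ge(1-4\eta)r_{\sigma,x}\ge r_{\sigma,x}/2.$$
The scales are nondecreasing, so

$$
\Lambda+\eta\langle G_{\sigma+1},\mu^*\rangle\ge\frac S{2T}.\tag{14}
$$

This also holds when $\sigma=0$. Take expectations in (14) and insert (13). Since $\eta\le1/2$, the terms in $S$ can be dropped, leaving $\mathbb E\sum_{t\le\sigma}\gamma_t\le4\Lambda/(\eta\Delta)$. Therefore

$$
\mathbb E\,\#\{t\le\sigma:\gamma_t=\alpha\}\le\frac{4\Lambda}{\eta\Delta\alpha}=\frac{4T}K.\tag{15}
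$$

*Step 5: conclusion.* By (12) and (15), $\mathbb E\sigma\le1028T/K$. Theorem 1, (11) and Markov's inequality now bound the failure probability by
$$
T(3+\log_2T)e^{-\Lambda}+e\Big(\frac{28}{\sqrt K}+N(T+1)e^{-\Lambda}\Big)+\frac{1028}K.
$$
Here $N\le e^\ell$, $T=O(K^4e^{3\ell})$ with an absolute constant, $\Lambda=K\ell$ and $\ell\ge\log2$. The bound therefore tends to zero as $K\to\infty$, uniformly in all problem parameters. □

**Theorem 2 (Complexity)** Let $0<\varepsilon\le L$ and assume A.1–A.4. There is a randomized algorithm that returns, with probability at least $2/3$, a measure $\mu\in\mathscr P(\Xi)$ with $J(\mu)-J^*\le\varepsilon$. It evaluates $J$ only at probability measures, and at most

$$
C\Big(m+\sqrt{mL/\varepsilon}\Big)\log^5\frac{2mNL}\varepsilon
$$

times, where $C$ is an absolute constant.

*Proof.* Start anywhere in $\mathscr P(\Xi)$; the initial gap is at most $L$. Take $\Delta=L,L/2,L/4,\dots$ for as long as $\Delta\ge12\varepsilon_0$. There are $P=O(\ell)$ such values. For each one, run Algorithm 1 consecutively $\lceil\log_2(6P)\rceil$ times, starting each run from the last output.

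By monotonicity and Lemma 4, every halving succeeds with total probability at least $5/6$. The final measure then satisfies $J(\mu)\le J_\Xi+12\varepsilon_0\le J^*+\varepsilon$.

One run costs $O(T\Lambda^2)$ evaluations in expectation. The expected total is therefore
$$O\big((m+\sqrt{mL/\varepsilon})\,\ell^{9/2}\log(2+\ell)\big).$$
Stop if the count reaches six times this bound. This adds at most $1/6$ to the failure probability. □

The output can be made sparse without further evaluations. Run the Frank-Wolfe recursion with steps $2/(k+2)$, $k=0,1,\dots$, drawing the atoms independently from $\mu$. By (1) and the usual induction, the result after $k$ draws has at most $k$ atoms and expected objective at most $J(\mu)+4L/(k+2)$.

## 5 LOWER BOUNDS AND SHARP RATES

We first bound the cost of a single Frank-Wolfe subproblem, that is, of minimizing a linear functional. The information argument is of the type used in adaptive sensing by Arias-Castro et al. (2013).

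**Lemma 5 (Linear Objectives)** Fix $U\ge1$ and $\kappa>0$. Let $u=(u_1,\dots,u_n)$ be continuous and orthonormal in $L_2(P)$ for some $P\in\mathscr P(\mathscr X)$. Suppose $|u(x)|^2\le U^2n$ for all $x$, and $u(\mathscr X)$ has a Euclidean $1$-net of at most $n^\kappa$ of its points. Consider the objectives
$$J_a(\mu)=\langle a\cdot u,\mu\rangle,\qquad a\in[-1,1]^n.$$
There are $c_0,n_0>0$, depending only on $U$ and $\kappa$, such that $Q(c_0\sqrt n)\ge c_0n/\log n$ for $n\ge n_0$.

*Proof.* Let $\xi\sim N(0,I_n)$. Gaussian tail bounds over the coordinates and the net give $B=O(\sqrt{\log n})$ such that, with probability at least $0.95$,

$$
\max_j|\xi_j|\le B,\qquad\sup_x|\xi\cdot u(x)|\le B\sqrt n.\tag{16}
$$

Since $\int|u|^2dP=n$, the set $\{|u|^2\ge n/2\}$ has probability at least $1/(2U^2)$. Draw $Y$ from $P$ conditioned on this set, independently of $\xi$. For every fixed vector $b$,

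$$
\mathbb E(b\cdot u(Y))^2\le2U^2|b|^2.\tag{17}
$$

Put $a'=\xi-16Bu(Y)/\sqrt n$ and $a=a'/(17BU)$. On the event (16), we have $a\in[-1,1]^n$ and $J_{a'}(\delta_Y)\le-7B\sqrt n$.

Let $\nu$ be the algorithm's output, and let $E$ be the event $u(Y)\cdot\int u\,d\nu>n/4$. On (16) and outside $E$, we have $J_{a'}(\nu)\ge-5B\sqrt n$. So if $c_0<2/(17U)$, a successful algorithm has $\mathbb P(E)\ge0.95\cdot2/3>0.6$.

Compare this with the law $\mathbb P_0$ under which $a'=\xi$. There $Y$ is independent of the output, and (17) gives $\mathbb P_0(E)\le32U^4/n$.

Each evaluation is a linear functional of $a'$. Suppose the budget is $Q<n$. By Gram–Schmidt, we may assume the algorithm observes $e_t\cdot a'$ for adaptively chosen orthonormal vectors $e_1,\dots,e_Q$. Given $Y$, the algorithm's seed and the past, this observation is $N(0,1)$ under $\mathbb P_0$. Under $\mathbb P$, it is $N(-16B\,e_t\cdot u(Y)/\sqrt n,\,1)$. By the chain rule and (17), the two laws of $Y$, the seed and the observations satisfy
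$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)\le256U^2B^2Q/n.$$
For large $n$, their total variation distance is at least $1/2$. Pinsker's inequality then gives $Q\ge n/(512U^2B^2)$. □

For higher accuracy we use the following result.

**Lemma 6 (Dorn et al. 2026, Theorem 2.1)** Let $0<\varepsilon\le B/32$. Consider convex functions on $\mathbb R^k$ with $B$-Lipschitz gradient and a minimizer in the Euclidean unit ball. A randomized algorithm with a fixed budget that finds an $\varepsilon$-minimizer of each such function with probability at least $2/3$ needs at least $(k/4096)\min\{k,\sqrt{B/\varepsilon}\}$ exact values.

**Theorem 3 (Worst-Case Complexity)** Put $F=\min\{n^2,\ n+\sqrt{nL/\varepsilon}\}$.

(a) Under A.1–A.3 and for $0<\varepsilon\le L$, we have $Q(\varepsilon)=O\big(F\log^6(2nNL/\varepsilon)\big)$.

(b) Let $\mathscr X$ have $n$ points, so that A.2 and A.3 hold with $N=n$. There are absolute constants $c_0,n_0>0$ such that, for $n\ge n_0$ and $\varepsilon\le c_0L$, the class defined by A.1 has $Q(\varepsilon)\ge c_0F/\log n$.

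*Proof.* (a) Lemma 1 and Theorem 2 give the second term in $F$. For the first, apply the center-of-gravity method (Bubeck 2015, Section 2.1) to $\mathcal K=\operatorname{conv}\{\varphi_x\}$, within its affine hull.

Write $\varphi_\mu=\int\varphi_x\,d\mu(x)$. By (1) and A.3, $n$ measurements at $\mu$ give a vector $\theta$ with
$$J(\nu)\ge J(\mu)+\theta\cdot(\varphi_\nu-\varphi_\mu)-3\varepsilon_0\qquad\text{for all }\nu\in\mathscr P(\Xi).$$
Choose $\mu$ so that $\varphi_\mu$ is the centroid of the remaining body, and discard the points $p$ with $\theta\cdot(p-\varphi_\mu)\ge0$. By Grünbaum's inequality, each cut multiplies the volume by at most $1-1/e$.

Let $t=\varepsilon_0/L$. After $O(n\log(1/t))$ cuts, some point of $(1-t)\varphi_{\mu^*}+t\mathcal K$ has been discarded. This point equals $\varphi_\nu$ for a measure with $J(\nu)\le J_\Xi+\varepsilon_0$. The measure $\mu$ that produced the cut therefore has $J(\mu)\le J_\Xi+4\varepsilon_0$. Return the best measure visited.

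(b) Let $k=\lfloor n/2\rfloor$. First suppose $\varepsilon>L/(256k)$, so that $F=O(n)$. Apply Lemma 5 with $P$ uniform and $u_j=\sqrt n\,\mathbb 1_{\{x_j\}}$, and multiply the objectives by $L/(2\sqrt n)$. They are then $L$-smooth, and accuracy a small constant times $L$ requires $\Omega(n/\log n)$ evaluations.

Now suppose $\varepsilon\le L/(256k)$. Label the points of $\mathscr X$ by the vectors $p_x=\pm\sqrt k\,e_i$, with $0$ for a leftover point. Their convex hull contains the unit ball. For $f$ as in Lemma 6 with $B=L/(8k)$, put $p_\mu=\int p_x\,d\mu(x)$ and $J(\mu)=f(p_\mu)$. Then $J^*=\min f$, and
$$h_\mu(x)=\nabla f(p_\mu)\cdot(p_x-p_\mu).$$
We have $|\nabla f(p_\mu)|\le2B\sqrt k$, $|p_x-p_\mu|\le2\sqrt k$ and $|p_\mu-p_\nu|\le2\sqrt k\|\mu-\nu\|$. Hence $J$ is smooth with constant $8Bk=L$. One evaluation of $J$ is one evaluation of $f$, so Lemma 6 gives $Q(\varepsilon)=\Omega(\min\{n^2,\sqrt{nL/\varepsilon}\})$. In this range, that is $\Omega(F)$. □

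Some dependence on $\log N$ is unavoidable in part (a). Repeat the last construction with $e^{O(k)}$ labels of norm $2$ whose convex hull contains the unit ball. Then A.3 holds with $n=k+1$, while $L=O(B)$. At $L/\varepsilon\asymp n$, Lemma 6 requires order $n^{3/2}$ evaluations.

**Theorem 4 (Rates on the Cube)** Let $p=d/s$ in Example 2 and $p=2/(2c-1)$ in Example 3. With the parameters of the class fixed, as $\varepsilon\to0$,

$$
Q(\varepsilon)=\Omega\Big(\frac{\varepsilon^{-p}}{\log(1/\varepsilon)}\Big),\qquad Q(\varepsilon)=\tilde O\big(\varepsilon^{-p}+\varepsilon^{-(1+p)/2}\big).
$$

The lower bound holds for the linear objectives in the class. In particular, $Q(\varepsilon)=\tilde\Theta(\varepsilon^{-p})$ when $s\le d$ in Example 2 and when $1<c\le3/2$ in Example 3.

*Proof.* In both examples there is a grid, with mesh polynomial in $\varepsilon$, such that every $h_\mu$ varies by at most $\varepsilon_0$ on each cell. In Example 3, this follows by truncating after $n=O(\varepsilon^{-1/(c-1)})$ terms. The tail is then at most $\varepsilon_0/4$, and the truncated series has a Lipschitz constant polynomial in $n$.

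Let $\nu'$ be obtained from $\nu$ by moving the mass of each cell to one of its points. Convexity gives $J(\nu')-J(\nu)\le\langle h_{\nu'},\nu'-\nu\rangle\le\varepsilon_0$. So A.2 holds with $\log N=O(\log(1/\varepsilon))$.

*Upper bounds.* In Example 2, use polynomial interpolation of degree $\lceil s\rceil-1$ on cubes of side of order $\varepsilon^{1/s}$. This gives A.3 with $n=O(\varepsilon^{-d/s})$, and Theorem 3(a) applies.

In Example 3, use the truncation above. With $H_n=\sum_{j\le n}1/j$, set
$$\theta_{\mu,j}=\frac{a_j\,j^{c-1/2}}{C_1\sqrt{H_n}},\qquad\varphi_{x,j}=C_1\sqrt{H_n}\,j^{1/2-c}u_j(x).$$
Then $|\theta_\mu|\le1$. By Hadamard's inequality, the log determinant in A.4 is at most
$$\sum_{j\ge1}\log\big(1+CH_n\varepsilon^{-2}j^{1-2c}\big)=O\big((H_n/\varepsilon^2)^{1/(2c-1)}\big),$$
because $\int_0^\infty\log(1+t^{1-2c})\,dt<\infty$ for $c>1$. Theorem 2 applies with $m=\tilde O(\varepsilon^{-p})$.

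*Lower bounds.* We use Lemma 5 with $P$ uniform on the cube. In each case, polynomial Lipschitz bounds supply the required net.

In Example 2, divide the cube into $n$ congruent cubes, and let the $u_j$ be $L_2$-normalized copies of a smooth bump, one inside each. For $a\in[-1,1]^n$, the Hölder norm of $a\cdot u$ is $O(n^{1/2+s/d})$. Let $f$ be $a\cdot u$ multiplied by a small constant times $n^{-1/2-s/d}$.

In Example 3, take $u=(u_2,\dots,u_{n+1})$ and $f=C_1(n+1)^{-c}\,a\cdot u$.

In both cases $\|f\|_\infty\to0$ uniformly in $a$. The objective $\langle f,\mu\rangle$ has influence function $f-\langle f,\mu\rangle$ and smoothness constant at most $2\|f\|_\infty$, so it belongs to the class for large $n$. By Lemma 5, accuracy a small constant times $n^{-1/p}$ requires $\Omega(n/\log n)$ evaluations. Choose $n$ to be a small constant times $\varepsilon^{-p}$. □

## 6 CONCLUDING REMARKS

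Under A.1–A.3, a derivative-free Frank-Wolfe method does not need an accurate influence function at every iteration. Polylogarithmically many evaluations per iteration suffice on average, provided that what is learned is kept in the sampling weights and scales. No fully corrective subproblem has to be solved. Theorem 2 also gives a criterion for choosing a basis: among expansions satisfying A.3 and A.4, the bound depends only on the effective dimension $m$.

Several questions remain open. For smoother influence functions ($s>d$ or $c>3/2$), the two bounds in Theorem 4 do not meet, and Theorem 3 does not settle these smaller classes. Our results count evaluations and make no claim about running time. As written, the method handles all $N$ grid points and searches a large finite set in Lemma 3, and its constants and logarithmic powers have not been optimized. Finally, we assume exact values of $J$, as do Yu et al. (2025). The corresponding complexity under simulation noise is not determined here.
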